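# Who Should Explore? The Regret Frontier of the Multi-Agent LASSO Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent LASSO bandit, $m$ agents solve high dimensional bandit problems whose parameters share a support of size $s$. The known regret bound is no better than that of $m$ isolated agents. We show that a team can do polynomially better, but only by exposing some members to more regret than they would risk alone. For known context distributions, we determine the trade-off between team regret and the regret of the worst-off agent, up to logarithmic factors, in $m$, $s$, the horizon $T$ and the eigenvalue constant. For constant sparsity and conditioning, average regret $\sqrt T$ is attainable exactly when the worst-off agent may suffer $\max\{T^{3/4},T^{3/2}/m\}$. No minimum signal or task diversity is assumed. For unknown context distributions, we attain the same frontier up to a factor $s$.

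## 1 Introduction

High dimensional contextual bandits are often deployed many at a time, for instance in several hospitals or advertising markets. The effect of a feature may vary from site to site while the short list of relevant features stays the same. Li, Barik and Honorio (2021) formalized this as the multi-agent LASSO bandit. In their algorithm, all agents explore for the same number of rounds and then commit to a joint group-LASSO estimate. They note that the resulting bound equals that of independent agents.

The single-agent problem is well understood. If exploration has covariance at least $\alpha\,\mathrm{Id}$ and the dimension is large, the minimax regret is, up to logarithms,
$$B_0:=(s^2T^2/\alpha)^{1/3}.$$
Hao, Lattimore and Wang (2020) found the exponent of $T$, and Jang, Zhang and Jun (2022) settled the dependence on $s$ and $\alpha$.

Gains from collaboration are known in other models. Cella and Pontil (2021) study jointly sparse tasks, and Barghi, Cheng and Maghsudi (2023) study agents with a common parameter. Both use extra regularity of the contexts, under which one agent already has $\sqrt T$ regret. Bounds for shared low-rank representations are polynomial in the dimension (Yang et al., 2021; Duong, Wang and Zhang, 2024, 2026). The unequal cost of exploration has been studied by Jung, Kannan and Lutz (2018), Baek and Farias (2021), and Blanchard and Goyal (2025), in models where agents share the arms' parameters and not merely a support.

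We ask whether agents who share only a support should also share the exploration equally. More precisely, how small can the team's regret be if the worst-off agent may lose at most $B=\gamma B_0$? The answer is
$$\boxed{\;\Psi(B)=sm\sqrt T+B_0\left(m^{2/3}+\frac{m^{4/5}}{\gamma^{1/5}}+\frac{m}{\gamma^{2}}\right).\;}$$

Our contributions are as follows (see Table 1).

- We give an algorithm that attains $\Psi(B)$ for every $B_0\le B\le T$. It assigns most of the exploration to a few random scouts.
- We prove a matching lower bound. At $\gamma=1$ it shows that an algorithm which preserves every agent's stand-alone guarantee gains nothing, in worst-case order, from collaboration.
- We show how to learn from an incomplete support without the factor $\sqrt s$ by which linear bandits amplify misspecification (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020). This makes the dependence on $s$ tight.

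**Table 1.** Bounds up to logarithmic factors.

| Method | Team regret | Worst-off agent |
|---|---|---|
| Hao et al. (2020), agents alone | $m\alpha^{-1/3}B_0$ | $\alpha^{-1/3}B_0$ |
| Jang et al. (2022), agents alone | $mB_0$ | $B_0$ |
| Li et al. (2021), see Remark 2.1 | $m(sT^2/\alpha^2)^{1/3}\ge mB_0$ | not studied |
| **This paper, upper and lower bound** | $\Psi(B)$ | $B$ |
| **This paper, unknown distributions** | $s\Psi(B)$ | $B$ |

## 2 Preliminaries

**Notations.** Let $L=\log(2dmT/\alpha)$. The notation $\widetilde O$ hides powers of $L$, and $c,C$ denote universal constants. We use $L_0=\lceil CL\rceil$ repetitions for median estimates. "With high probability" means with failure probability at most $e^{-C'L}$, where $C'$ can be made as large as needed.

**Multi-Agent LASSO Bandit.** In each round $t\in[T]$, agent $k\in[m]$ sees $K$ contexts in $\mathbb R^d$, drawn jointly from a distribution $\mathcal P_k$. It selects one context $x$ and receives $y=\langle x,\theta_k\rangle+\xi$, where $\xi\sim N(0,1)$. All draws are independent across rounds and agents. The agents share their observations and know $m,T,s,\alpha$. Until Section 5 they also know the $\mathcal P_k$, which includes the case of fixed action sets.

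Let $R_k$ be the sum over rounds of the difference between agent $k$'s best and chosen mean rewards. The **team regret** is $\mathbb E\sum_kR_k$, and the **burden** is $\mathbb E\max_kR_k$.

**Assumption 1.** All $\theta_k$ are supported in one unknown set $S$ of size $s$. Every context of agent $k$ satisfies $\|x\|_\infty\le1$ and $|\langle x,\theta_k\rangle|\le1$.

**Assumption 2.** For a uniformly chosen arm of agent $k$, $\Sigma_k:=\mathbb E[xx^\top]\succeq\alpha\,\mathrm{Id}$.

**Remark 2.1.** We use the normalization of Hao et al. and Jang et al. Li et al. assume $\|x\|_2\le1$ and omit a factor $\alpha^{-2/3}$ from their stated bound, where $\alpha$ is their restricted eigenvalue. Their normalization forces $\alpha\le1/s$, which gives the inequality in Table 1.

**Policies.** A policy maps the $K$ contexts to an arm. As in Hanna, Yang and Fragouli (2023), we treat policies as the arms of a linear bandit. For a given agent, let $g_j(\pi)\in[-1,1]$ be the expected $j$-th coordinate of the context that $\pi$ selects. The value of a policy is then $f_k=\sum_j\theta_{kj}g_j$.

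**High Probability Events.** Our algorithms have polynomially many steps whose guarantees hold with high probability. We analyze the process in which any output that violates its guarantee is replaced by one that satisfies it. This process agrees with the real one with probability at least $1-1/(mT)$, so team regret and burden change by at most 2.

## 3 Main results

The algorithm has two integer parameters: a number of scouts $q\in[m]$ and an exploration length $b\in[s,T]$. Put
$$v=8/\alpha,\qquad \eta_n^2=\frac{400v}{n\sqrt q}.$$
The lemmas of this section are proved in Appendix A.

### 3.1 Testing with scouts

**Definition 1.** A *sampler* for vectors $a_1,\dots,a_m\in\mathbb R^d$ lets agent $k$ spend at most two rounds to draw an independent vector $Z$ with $\mathbb EZ=a_k$ and $\max_j\mathbb EZ_j^2\le v$. The *energy* of coordinate $j$ is $\psi_j=\frac1m\sum_ka_{kj}^2$.

**Example 1.** Playing a uniform arm and returning $\Sigma_k^{-1}xy$ is a sampler for the $\theta_k$. This is the one-sample estimator of Jang et al. (2022).

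A *probe* of length $n$ by a group $\mathcal G$ of agents works as follows. Each member forms two independent averages $\bar Z_k,\bar Z_k'$ of $n$ samples. The group computes $\sum_{k\in\mathcal G}\bar Z_{kj}\bar Z'_{kj}$. It *reports* $j$ if the median of $L_0$ repetitions exceeds $12\tau$, where $\tau=v\sqrt{|\mathcal G|}/n$. This is a form of the quadratic test (Ingster and Suslina, 2003).

**Test$(n)$** *flags* every coordinate reported in one of the following probes.

1. A uniformly random group of $q$ agents makes a probe of length $n$.
2. Each agent independently draws $i_k$ uniformly from $[m]$ and probes alone with length $n_k=\lfloor\min\{n,n\sqrt q/i_k\}\rfloor$, unless $n_k=0$.

The first step finds coordinates that are weak for many agents. The second finds those that are strong for a few.

**Lemma 3.1.**

*(a) With high probability, a probe reports $j$ if $\sum_{k\in\mathcal G}a_{kj}^2>36\tau$, and does not if this sum is at most $4\tau$.*

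*(b) Test$(n)$ flags $j$ with probability at most $200\psi_j/\eta_n^2$. If $\psi_j\ge\eta_n^2$, it flags $j$ with probability at least $1/2$.*

*(c) Test$(n)$ lasts $\widetilde O(n)$ rounds and uses $\widetilde O(qn)$ samples in expectation.*

Let **Screen$(n)$** return the set $W$ of coordinates flagged in any of $L_0$ runs of Test$(n)$ with the sampler of Example 1. By (b), with high probability,
$$W\subseteq S,\qquad \frac1m\sum_k\theta_{kj}^2\le\eta_n^2\quad\text{for all }j\notin W.\tag{1}$$

### 3.2 Estimation from an incomplete support

The model on $W$ misses the function $h_k=\sum_{j\notin W}\theta_{kj}g_j$, whose sup norm is at most $s\eta_n$ on average over agents. Least squares can turn this into a prediction error of $s^{3/2}\eta_n$. To avoid that, the scouts learn directions that nearly contain $h_k$, and each agent projects them out of its data.

Given a distribution $p_k$ over policies and weights $\mu\in\mathbb R_+^d$, define in $L_2(p_k)$
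$$\Gamma_k=\sum_j\mu_j\,g_j\otimes g_j,\qquad F_k=\langle h_k,(\mathrm{Id}+\Gamma_k)^{-1}h_k\rangle,\qquad a_{kj}=\langle g_j,(\mathrm{Id}+\Gamma_k)^{-1}h_k\rangle.\tag{2}$$

**Reweight$(n)$** starts from $\mu_j=1$ on $W$ and $\mu_j=1/d$ elsewhere. It repeats the following step $s$ times. Draw $i$ uniformly from $[s]$, run Test$(\lceil n/i\rceil)$ on the current vectors $a_k$ of (2), and double every flagged weight that is below 1. The doubling idea is that of Clarkson (1995).

**Lemma 3.2.** *The vectors $a_k$ in (2) have a sampler throughout Reweight$(n)$. If (1) holds and $n\ge s$, the final weights satisfy*
$$\mathbb E\|\mu\|_1=O(sL^2),\qquad \mathbb E\,\frac1m\sum_kF_k=O(sL\eta_n^2).$$

Projecting out directions also destroys information about the coefficients on $W$. The following variant of the Kiefer–Wolfowitz (1960) theorem recovers it in logarithmically many stages. Let $\nu=\lfloor\log_2s\rfloor+1$ and $w_i=2^{\nu-i}$.

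**Lemma 3.3 (Design under Deletions).** *Let $\mathcal Z$ be a finite set spanning a space of dimension at most $s$, and let $A_0=0$. For $i=1,\dots,\nu$:*

- *choose $p_i$ to maximize $\log\det(A_{i-1}+w_iV_i)$ on this space, where $V_i=\mathbb E_{p_i}zz^\top$;*
- *let $Q_i$ be any matrix with $0\preceq Q_i\preceq V_i$ and $\operatorname{rank}(V_i-Q_i)<w_i$;*
- *set $A_i=A_{i-1}+w_iQ_i$.*

*Then $\langle z,\delta\rangle^2\le2\nu\,\delta^\top A_\nu\delta$ for all $z\in\mathcal Z$ and all $\delta$.*

**Estimate$(n,\ell)$** applies this construction to the vectors $(g_j(\pi))_{j\in W}$ of each agent's active policies.

1. In stage $i$, each agent chooses its $p_i$, and the team runs Reweight$(n)$ with these distributions. Let $P_i$ be the orthogonal projection in $L_2(p_i)$ that removes the top $w_i-1$ eigenvectors of $\Gamma_k$ (all of them, if there are fewer). With $G_i\vartheta=\sum_{j\in W}\vartheta_jg_j\in L_2(p_i)$, set $Q_i=G_i^*P_iG_i$.
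2. For each $i$, each agent plays $\ell$ policies $\pi_l\sim p_i$ and sets $\hat f_i(\pi)=\sum_l\mathbf 1\{\pi_l=\pi\}y_l/(\ell p_i(\pi))$. It predicts values by $\sum_{j\in W}\hat\vartheta_jg_j$, where
$$\hat\vartheta\in\arg\min_\vartheta\sum_iw_i\|P_i(\hat f_i-G_i\vartheta)\|^2.$$
3. Each agent repeats step 2 $L_0$ times and returns the pointwise median of the predictions.

**Lemma 3.4.** *Suppose that (1) holds and $n\ge s$. With high probability, the prediction error of agent $k$ on all its active policies is at most $\kappa_\ell+\beta_k$, where*
$$\kappa_\ell=6s\sqrt{\nu/\ell},\qquad \beta_k\ge0,\qquad \mathbb E\,\frac1m\sum_k\beta_k=\widetilde O(s\eta_n).$$

### 3.3 The general algorithm

> **Algorithm 1: Insure, Scout and Eliminate** (inputs $B,b,q$)
>
> 1. Each agent plays uniformly for $n_0=\lceil CLB_0/\gamma^2\rceil$ rounds and computes $\tilde\theta_k$ with $\|\tilde\theta_k-\theta_k\|_1\le B/T$. An arm is *safe* if its reward under $\tilde\theta_k$ is within $2B/T$ of the largest.
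> 2. Let $\Pi_k$ consist of the policies that maximize $\langle x,\theta'\rangle$ over safe arms, where $\theta'$ ranges over the $s$-sparse points of a grid of spacing $1/(sT)$ in $[-\alpha^{-1/2},\alpha^{-1/2}]^d$. Pick any *default* policy in $\Pi_k$.
> 3. For epochs $t=s,2s,4s,\dots$, with $n=\min\{t,b\}$:
>    - Compute $W=$ Screen$(n)$, and make all of $\Pi_k$ active.
>    - For phases $\ell=s,2s,\dots,t$, run Estimate$(n,\ell)$ and discard the policies predicted to be more than $2\kappa_\ell$ below the best active one.
>    - Make any surviving policy the new default.
>
> An agent that is waiting for a test to finish plays its default policy.

**Remark 3.1.** Duong et al. (2024) also let random tasks explore, in a sequential low-rank model. The elimination loop follows Lattimore et al. (2020).

### 3.4 Regret analysis

**Theorem 3.1 (Upper Bound).** *Under Assumptions 1 and 2, for every $B_0\le B\le T$ there are $b,q$ such that Algorithm 1 has burden $\widetilde O(B)$ and team regret $\widetilde O(\Psi(B))$.*

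**Proof Sketch.** Scouting costs $qb$, the undetected coordinates cost $smT\eta_b$, and learning the coefficients on $W$ costs $sm\sqrt T$. Since $\eta_b\propto b^{-1/2}q^{-1/4}$, it is better to lengthen the exploration than to add scouts. The best choice is $q=1$ and $b=m^{2/3}B_0$. If this exceeds $B$, more scouts are needed, which gives the $m^{4/5}$ term. Step 1 protects an agent whose important features matter to nobody else, and it costs $mB_0/\gamma^2$. The full proof is in Appendix B. ∎

**Theorem 3.2 (Lower Bound).** *Let $s\ge2$, $\alpha\le1/2$ and $d\ge Cms^3T^2$. There is a known context distribution, common to all agents and satisfying Assumption 2, with the following property. Suppose that an algorithm has burden at most $B$ and worst-case team regret $R$ over the parameters satisfying Assumption 1. Then*
$$R\ge c\min\left\{mT,\ sm\sqrt T+B_0\big(m^{2/3}+m^{4/5}\gamma^{-1/5}\big)\right\}.$$
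*If $B<T/8$, then moreover $B\ge cB_0$ and $R\ge c\Psi(B)$.*

**Remark 3.2.** The proof is in Appendix C. The upper bound does not depend on $K$, and the lower bound uses $K=(smT)^{O(s)}$ arms. Smaller regret may be possible with few arms or in low dimension.

## 4 Applications of the frontier

### 4.1 The minimax team regret

**Corollary 4.1.** *In the setting of Theorem 3.2, with no constraint on the burden, the minimax team regret is*
$$\widetilde\Theta\Big(\min\Big\{mT,\ sm\sqrt T+\alpha^{-1/3}(smT)^{2/3}+\alpha^{-2/5}(sm)^{4/5}T^{3/5}\Big\}\Big).$$

**Remark 4.1.** The proof is in Appendix B. For constant $\alpha$, the last term is a weighted geometric mean of the two before it. The unknown support then costs the whole team as much as it costs one agent with horizon $mT$. In general, once $sm\ge\sqrt T/\alpha^2$, the team attains the rate $sm\sqrt T$ of agents who are told the support.

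### 4.2 The price of protecting every agent

The part of $\Psi$ due to the unknown support has three regimes.

| Burden $\gamma=B/B_0$ | Cost to the team | Main expense |
|---|---|---|
| $1\le\gamma\le m^{1/9}$ | $B_0\,m/\gamma^2$ | every agent insures itself |
| $m^{1/9}\le\gamma\le m^{2/3}$ | $B_0\,m^{4/5}/\gamma^{1/5}$ | many scouts |
| $\gamma\ge m^{2/3}$ | $B_0\,m^{2/3}$ | one scout per test |

Comparing each term with $m\sqrt T$ gives the following.

**Corollary 4.2.** *In the setting of Theorem 3.2 with constant $s$ and $\alpha$, team regret $\widetilde O(m\sqrt T)$ is attainable with burden $\widetilde O(B)$, where $B\le T$, if and only if $B\ge\max\{T^{3/4},T^{3/2}/m\}$ up to logarithmic factors.*

Thus $\sqrt T$ agents can lower their average regret from $T^{2/3}$ to $\sqrt T$, but on some instances one of them must then suffer nearly linear regret.

## 5 Application to unknown context distributions

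**Theorem 5.1.** *Suppose that Assumption 1 holds and that $\delta^\top\Sigma_k\delta\ge\alpha\|\delta\|_2^2$ for all $2s$-sparse $\delta$. For every $B_0\le B\le T$, an algorithm that does not know the $\mathcal P_k$ has burden $\widetilde O(B)$ and team regret $\widetilde O(s\Psi(B))$.*

**Remark 5.1.** The proof is in Appendix D. Theorem 3.2 still applies, so the dependence on $m,T,B$ and $\alpha$ is optimal. The algorithm enumerates supports. We do not know whether the enumeration or the factor $s$ can be avoided.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.1

We drop the index $j$.

(a) One repetition has mean $\mathcal E=\sum_{k\in\mathcal G}a_k^2$ and variance at most $2\mathcal Ev/n+\tau^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{2\mathcal Ev/n}+2\tau\le\mathcal E/2+6\tau.$$
The median satisfies the same bound with high probability, and (a) follows.

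(b) Let $M=n\sqrt q$. The random group has $\mathbb E\mathcal E=q\psi$ and $\tau=vq/M$. By (a) and Markov's inequality, it reports with probability at most $\psi M/(4v)$. Agent $k$ alone reports only if $i_k<a_k^2M/(4v)$, which has probability at most $a_k^2M/(4vm)$. The total is at most $\psi M/(2v)=200\psi/\eta_n^2$.

Now let $\psi\ge400v/M$. Call agent $k$ *heavy* if $a_k^2\ge37v/n$.

First suppose that the heavy agents contribute at least $100v/M$ to $\psi$. For heavy $k$, put $c_k=\lfloor Ma_k^2/(37v)\rfloor\ge Ma_k^2/(74v)$. If $i_k\le c_k$, then, since $a_k^2\le v$,
$$n_k>37v/a_k^2-1\ge36v/a_k^2,$$
so $k$ reports. The probability that $i_k>c_k$ for every heavy $k$ is at most $\exp(-\sum_kc_k/m)\le e^{-100/74}<1/2$.

Otherwise, let $Y$ be the sum of $a_k^2$ over the non-heavy members of the random group. Then $\mathbb EY\ge300\tau$. Since the group is sampled without replacement, $\operatorname{Var}Y\le(37v/n)\mathbb EY\le37\tau\,\mathbb EY$. Chebyshev's inequality gives $Y\ge150\tau$ with probability at least $1/2$, and then the group reports.

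(c) All lengths are at most $n$, and $\mathbb E\sum_kn_k\le M(1+\log m)$. ∎

### A.2 Proof of Lemma 3.2

**The sampler.** Let $u_j=(\mathrm{Id}+\Gamma_k)^{-1}g_j$. The agent plays $\pi\sim p_k$ and observes $y$. It then plays a uniform arm $x'$ and observes $y'$. It returns
$$Z_j=u_j(\pi)\,y-\sum_{l\in W}\langle u_j,g_l\rangle(\Sigma_k^{-1}x')_l\,y'.$$
The mean is $\langle u_j,f_k-\sum_{l\in W}\theta_{kl}g_l\rangle=a_{kj}$. Since $\mu_l=1$ on $W$,
$$\|u_j\|^2+\sum_{l\in W}\langle u_j,g_l\rangle^2\le\langle u_j,(\mathrm{Id}+\Gamma_k)u_j\rangle\le\|g_j\|^2\le1.$$
Rewards have conditional second moment at most 2, and $\alpha\le1$. Hence $\mathbb EZ_j^2\le2(2+2/\alpha)\le v$.

**Three inequalities.** Put $F=\frac1m\sum_kF_k$ and $\rho^2=s\eta_n^2$. Then
$$\psi_j\le F,\qquad\sum_j\mu_j\psi_j\le F,\qquad\sum_{j\in S}\psi_j\ge F^2/\rho^2.\tag{3}$$
The first is Cauchy–Schwarz for the form $(\mathrm{Id}+\Gamma_k)^{-1}$. For the second, let $r_k=(\mathrm{Id}+\Gamma_k)^{-1}h_k$, so that $\sum_j\mu_ja_{kj}^2=\langle r_k,\Gamma_kr_k\rangle\le F_k$. The third follows from $F=\frac1m\sum_k\sum_{j\in S\setminus W}\theta_{kj}a_{kj}$, Cauchy–Schwarz and (1).

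**One step.** Since $n\ge s\ge i$, we have $i\eta_n^2/2\le\eta^2_{\lceil n/i\rceil}\le i\eta_n^2$. Averaging Lemma 3.1(b) over $i$ gives, conditionally on the past,
$$\frac12\Big(\min\{1,\psi_j/\rho^2\}-\frac1s\Big)\le\mathbb P(j\text{ is flagged})\le400(1+\log s)\frac{\psi_j}{\rho^2}.$$
By the upper bound and (3), $\|\mu\|_1$ grows by $O(L)F/\rho^2$ in expectation.

If $F\ge\rho^2$, then $\min\{1,\psi_j/\rho^2\}\ge\psi_j/F$. By (3), the coordinates with $\mu_j\ge1$ have total energy at most $F$, so the other coordinates of $S$ have total energy at least $F^2/\rho^2-F$. The expected number of doublings within $S$ is therefore at least $(F/\rho^2-2)/2$. This also holds trivially when $F<\rho^2$.

**All steps.** At most $s\lceil\log_2d\rceil$ doublings ever occur within $S$. Hence the sum of $\mathbb EF/\rho^2$ over the $s$ steps is $O(sL)$. Initially $\|\mu\|_1\le s+1$, so finally $\mathbb E\|\mu\|_1=O(sL^2)$. Increasing $\mu$ never increases $F$, so finally $\mathbb EF=O(L\rho^2)$. ∎

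### A.3 Proof of Lemma 3.3

We work in the span of $\mathcal Z$. There $H_i=A_{i-1}+w_iV_i$ is invertible, because it maximizes the determinant. Let $\lambda_i=\max_zz^\top H_i^{-1}z$. Differentiating from $p_i$ towards a point mass gives $\lambda_i\le\operatorname{tr}(V_iH_i^{-1})$. In particular, $\lambda_1\le s/w_1\le2$.

For $i\ge2$, put $U=w_iV_i$ and $\Delta=H_{i-1}-A_{i-1}\succeq0$. The rank of $\Delta$ is less than $w_{i-1}=2w_i$. The matrix
$$U^{1/2}\big[H_i^{-1}-(H_i+\Delta)^{-1}\big]U^{1/2}$$
thus has rank at most $2w_i$, and its eigenvalues are at most 1 because $U\preceq H_i$. Also $H_i+\Delta\succeq H_{i-1}$. Therefore
$$w_i\lambda_i\le\operatorname{tr}(UH_i^{-1})\le2w_i+\operatorname{tr}(UH_{i-1}^{-1})\le w_i(2+\lambda_{i-1}).$$
So $\lambda_\nu\le2\nu$. Since $w_\nu=1$, we have $Q_\nu=V_\nu$ and $A_\nu=H_\nu$. Cauchy–Schwarz completes the proof. ∎

### A.4 Proof of Lemma 3.4

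Condition on step 1 and fix $k$. Let $\mu^i$ and $F_k^i$ be the values at the end of stage $i$. We have $\operatorname{tr}\Gamma_k\le\|\mu^i\|_1$, so the eigenvalues of $\Gamma_k$ on the range of $P_i$ are at most $\|\mu^i\|_1/w_i$. As $w_i\le s$,
$$w_i\|P_ih_k\|^2\le(s+\|\mu^i\|_1)F_k^i.\tag{4}$$

Let $e_i$ be the projection of $\hat f_i-f_k$ onto the range of $P_iG_i$, which has dimension at most $s$. For a unit vector $u$, the variable $\langle\hat f_i,u\rangle=\frac1\ell\sum_lu(\pi_l)y_l$ has mean $\langle f_k,u\rangle$ and variance at most $2/\ell$. Thus $\mathbb E\|e_i\|^2\le2s/\ell$. Since $\sum_iw_i\le2s$, Markov's inequality gives $\sum_iw_i\|e_i\|^2\le16s^2/\ell$ with probability at least $3/4$.

Let $\delta=\hat\vartheta-\theta_{k,W}$. By least squares, $(\sqrt{w_i}P_iG_i\delta)_i$ is the orthogonal projection of $(\sqrt{w_i}P_i(\hat f_i-f_k+h_k))_i$ onto a subspace of $\bigoplus_i\operatorname{range}(P_iG_i)$. Hence
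$$(\delta^\top A_\nu\delta)^{1/2}\le\Big(\sum_iw_i\|e_i\|^2\Big)^{1/2}+\Big(\sum_iw_i\|P_ih_k\|^2\Big)^{1/2}.$$
By Lemma 3.3 and (4), with probability at least $3/4$ all prediction errors are at most $\kappa_\ell+\beta_k$, where
$$\beta_k=\|\theta_{k,W^c}\|_1+\sqrt{2\nu}\sum_i\sqrt{(s+\|\mu^i\|_1)F_k^i}.$$
With high probability most repetitions satisfy this bound, and then so does the median. By (1), the first term of $\beta_k$ averages to at most $s\eta_n$ over $k$. By Cauchy–Schwarz and Lemma 3.2, the expected average of the second is $O(L^3s\eta_n)$. ∎

## Appendix B. Proofs for the Upper Bounds

### B.1 Proof of Theorem 3.1

**Insurance.** Note that $B_0/\gamma^2=s^2T^2/(\alpha B^2)$. With $n_0$ samples from Example 1, the median of means estimates every $\theta_{kj}$ within $B/(2sT)$, with high probability. Setting to zero all estimates of at most this magnitude gives $\|\tilde\theta_k-\theta_k\|_1\le B/T$.

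Consequently, every optimal arm is safe, and every safe arm has regret at most $4B/T$. Also $\alpha\|\theta_k\|_2^2\le\theta_k^\top\Sigma_k\theta_k\le1$, so some grid point is within $1/T$ of $\theta_k$ in $\ell_1$. Define the *gap* of a policy as its expected regret in one round. Then $\Pi_k$ contains a policy with gap at most $2/T$.

**Elimination.** Consider one phase, and let $\pi^*$ be the best active policy. If $\pi^*$ is discarded, Lemma 3.4 shows that the policy with the best prediction has value at least $f_k(\pi^*)-2\beta_k$. In any case, every survivor has value at least $f_k(\pi^*)-4\kappa_\ell-2\beta_k$.

By induction, every survivor of phase $\ell$ has gap at most $2/T+4\kappa_\ell+2\sum\beta_k$, where the sum is over the phases so far in the epoch. The expected average of this bound over agents is $\widetilde O(s/\sqrt\ell+s\eta_n)$.

**Team regret.** The condition $B_0\le T$ implies $s\le B_0$. Epoch $t$ lasts at least $t$ rounds, so it suffices to bound the regret of all complete epochs with $t<2T$. Each has three sources of regret.

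- *Samples for tests.* The tests in one call of Reweight$(n)$ have expected total length at most $2n(1+\log s)$. An epoch has $O(L^2)$ such calls and one screening. Its tests therefore use $\widetilde O(qn)$ samples and last $\widetilde O(n)$ rounds in expectation. Each sample costs at most 4.
- *Waiting.* The test lengths are independent of the default policies, which come from the previous epoch. Waiting costs $\widetilde O\big(mn(s/\sqrt t+s\eta_n)\big)$.
- *Estimation.* In phase $\ell$, every agent plays survivors of the previous phase for $\widetilde O(\ell)$ rounds. This costs $\widetilde O\big(m\ell(s/\sqrt\ell+s\eta_n)\big)$.

Waiting in the first epoch and estimation in each first phase cost $\widetilde O(ms)$. Moreover, $t\eta_n=O(T(\alpha b)^{-1/2}q^{-1/4})$ and $sT/\sqrt\alpha=B_0^{3/2}$. The team regret after step 1 is thus
$$\widetilde O\big(sm\sqrt T+qb+mB_0^{3/2}b^{-1/2}q^{-1/4}\big).\tag{5}$$

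Choose
$$b=\lceil\min\{B,m^{2/3}B_0\}\rceil,\qquad \zeta=m(B_0/b)^{3/2},\qquad q=\lceil\zeta^{4/5}\rceil\le m.$$
The last two terms of (5) sum to at most
$$b+2\zeta^{4/5}b=O\big(m^{2/3}B_0+m^{4/5}\gamma^{-1/5}B_0\big).$$
Step 1 adds at most $2mn_0=\widetilde O(mB_0/\gamma^2)$.

**Burden.** Outside step 1 and the tests, only safe arms are played. So $\max_kR_k$ is at most $2n_0+4B$ plus twice the total duration of the tests. That duration has expectation $\widetilde O(b)$. ∎

### B.2 Proof of Corollary 4.1

Every algorithm has burden at most $2T$, so Theorem 3.2 gives the lower bound. For the upper bound, omit step 1, declare all arms safe, and choose $b,q$ as above with $B=T$. If $T\ge s$ and $q\le m$, then (5) applies and gives the claim.

In the remaining cases the trivial bound $2mT$ suffices. If $T<s$, then $sm\sqrt T\ge mT$. If $q>m$, then $b=T$, and the last term of the corollary equals $\zeta^{4/5}T>mT$. ∎

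## Appendix C. Proof for the Lower Bound

### C.1 The instances

Let $r=s-1$ and $D=\lceil Cms^2T^2\rceil$. Reserve a coordinate $0$ and $r$ blocks of coordinates $(i,j)$, with $i\in[r]$ and $j\in[D]$. There are two kinds of arms.

- The $(2D)^r$ *ordinary* arms are all the vectors $\sum_i\pm e_{i,j_i}$.
- Another $(2D)^r$ arms are copies of the *informative* arm $(1,\sqrt{2\alpha}\,\sigma)$, where $\sigma\in\{\pm1\}^{d-1}$ is uniform and fresh for each round and agent.

Then $\Sigma_k\succeq\frac12\operatorname{diag}(1,2\alpha\,\mathrm{Id})\succeq\alpha\,\mathrm{Id}$. The parameters are
$$\theta_k=-\tfrac12e_0+\epsilon\sum_i\omega_{ki}e_{i,J_i},\qquad\omega_{ki}\in\{0,\pm1\},\quad J\in[D]^r,\quad\epsilon\le\frac1{4r}.$$
They satisfy Assumption 1. Put $a=\sqrt{2\alpha}\,\epsilon$. We use two facts.

- Each informative pull costs at least $1/4$. So the expected total number of such pulls is at most $4R$, and the expected maximum over agents is at most $4\min\{R,B\}$.
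- In each round, agent $k$ loses at least $\epsilon$ for every $i$ with $\omega_{ki}\ne0$, unless it plays an ordinary arm with entry $\omega_{ki}$ at $(i,J_i)$. These losses add over $i$.

A coordinate is *touched* when an ordinary arm with a nonzero entry there is played.

### C.2 The cost of the coefficients

Fix $J$, take independent uniform signs $\omega_{ki}$, and let $\epsilon=\min\{1/(4r),1/(2\sqrt T)\}$. Flipping one sign changes the law of the transcript by KL divergence at most $2T\epsilon^2\le1/2$, hence by total variation at most $1/2$. In each round, each sign is therefore matched with probability at most $3/4$. This gives
$$R\ge r\epsilon mT/4\ge c\min\{mT,sm\sqrt T\}.$$

### C.3 The cost of scouting

Let $N=80R$, $\bar b=80\min\{R,B\}$ and $\epsilon=\min\{1/(4r),(16\alpha^2\bar bN)^{-1/4}\}$. Draw $J$ and the signs uniformly. Fix a block $i$ and condition on the parameters of the other blocks. Let $\mathbb P_j$ be the law given $J_i=j$, and let $\mathbb P_0$ be the law with $\omega_{ki}=0$ for all $k$.

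For a given $j$, halt the experiment just before any round that would touch $(i,j)$, bring the total number of informative pulls above $N$, or bring one agent's number above $\bar b$. Under $\mathbb P_0$, and on average over $j$, the probability of halting is at most $mT/D+1/10\le3/20$.

In the halted experiment, let $n_k$ count agent $k$'s informative pulls. Let $M_k$ be the sum of $\sigma_{i,j}\xi$ over these pulls, where $\xi$ is the reward minus its mean under $\mathbb P_0$. Averaging over the signs gives
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_k\cosh(aM_k)\,e^{-a^2n_k/2}.$$

Under $\mathbb P_0$, the running values of $M_k^2-n_k$ and $M_k^4-6n_kM_k^2+3n_k^2$ are martingales. So $\mathbb E_0M_k^2=\mathbb E_0n_k$ and $\mathbb E_0M_k^4\le6\bar b\,\mathbb E_0n_k$. Using $\log\cosh u\ge u^2/2-u^4/12$, we obtain
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{a^4}{12}\sum_k\mathbb E_0M_k^4\le2\alpha^2\epsilon^4\bar bN\le\frac18.$$

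By Pinsker's inequality, $(i,J_i)$ is never touched with probability at least $1-3/20-1/4>1/2$. Summing over blocks gives $R\ge r\epsilon mT/2$. Hence either $R\ge mT/8$, or
$$R^5\min\{R,B\}\ge c(smT)^4/\alpha^2=c\,m^4B_0^6.$$
The latter implies both $R\ge cm^{2/3}B_0$ and $R\ge cm^{4/5}\gamma^{-1/5}B_0$. Together with C.2, this proves the first claim of Theorem 3.2.

### C.4 The cost of insurance

Now let $\mathbb P_0$ be the instance $\omega=0$. Under it, some agent $k$ makes at most $4R/m$ informative pulls in expectation. Put $n=40R/m$ and $\epsilon=\min\{1/(4r),(2\alpha n)^{-1/2}\}$, so that $na^2\le1$ and $ra\le1/4$. In the alternative, $J$ is uniform, $\omega_{ki}=1$ for all $i$, and the other agents are unchanged.

Let $\widetilde{\mathbb P}$ be this alternative, modified so that ordinary arms return pure noise. Halt both $\mathbb P_0$ and $\widetilde{\mathbb P}$ just before agent $k$ exceeds $n$ informative pulls.

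**The support cannot be guessed.** For any list $\mathcal L$ of at most $l$ indices computed from the transcript, possibly at random,
$$\widetilde{\mathbb P}(J_i\in\mathcal L)\le\sqrt{el/D}.\tag{6}$$
To see this, condition on the other blocks, and let $\mathbb Q$ be the law with the signal in block $i$ removed. The likelihood ratio for $J_i=j$ is $\Lambda_j=\exp(aM_k-a^2n_k/2)$, with $M_k$ defined as in C.3 relative to $\mathbb Q$. The exponential martingale gives $\mathbb E_{\mathbb Q}\Lambda_j^2\le e^{na^2}\le e$. Applying Cauchy–Schwarz to $\frac1D\sum_j\mathbb E_{\mathbb Q}[\Lambda_j\mathbf 1\{j\in\mathcal L\}]$ proves (6).

**The signal cannot be detected.** We bound $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_0)$ for the transcripts by the chain rule. Only agent $k$'s informative pulls contribute. Fix a round $t$, and let $J,J'$ be independent draws from the posterior given the earlier rounds. Put $u=a\sum_i\sigma_{i,J_i}$, and define $u'$ likewise from $J'$. Since $|uu'|\le1$, a pull contributes at most its $\chi^2$-divergence
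$$\mathbb E_{J,J'}e^{uu'}-1\le(\mathbb E_Ju)^2+(\mathbb E_Ju^2)^2\le(\mathbb E_Ju)^2+2(\mathbb E_Ju^2-ra^2)^2+2r^2a^4.$$

Let $o_t$ be the posterior probability that $J_i=J_i'$ for some $i$. If $J$ and $J'$ differ in every block, then $u$ and $u'$ are independent functions of the fresh vector $\sigma$, with mean 0 and variance $ra^2$. Expanding the squares gives
$$\mathbb E_\sigma(\mathbb E_Ju)^2\le o_t,\qquad\mathbb E_\sigma(\mathbb E_Ju^2-ra^2)^2\le o_t.$$
We charge these two terms in every round, whether or not a pull occurs. A posterior draw is a guess at the true $J$, so (6) gives $\mathbb Eo_t\le r\sqrt{e/D}$. For large $C$,
$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_0)\le2nr^2a^4+3Tr\sqrt{e/D}\le\tfrac18+0.05.$$
The total variation distance is therefore at most $0.3$.

**Conclusion.** The halting probability is at most $0.1$ under $\mathbb P_0$, hence at most $0.4$ under $\widetilde{\mathbb P}$. By (6), agent $k$ touches some $(i,J_i)$ with $\widetilde{\mathbb P}$-probability at most $r\sqrt{eT/D}\le0.1$. The true alternative can be coupled to agree with $\widetilde{\mathbb P}$ until a halt or such a touch. With probability at least $1/2$, agent $k$ therefore loses at least $r\epsilon T$, and so $B\ge r\epsilon T/2$.

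If $B<T/8$, this forces $\epsilon=(2\alpha n)^{-1/2}$ and $n\ge r^2T^2/(8\alpha B^2)$. That is, $R\ge cmB_0/\gamma^2$. Since $R\le mB$, it follows that $B\ge cB_0$. Hence $T\ge cB_0$ and $T\ge cs^2$, so every term of $\Psi(B)$ is $O(mT)$. The first claim now yields $R\ge c\Psi(B)$. ∎

## Appendix D. Proof for Unknown Context Distributions

We keep $b$ and $q$ and replace the three steps of Algorithm 1 that use $\mathcal P_k$.

Let $n_*=\lceil Cs^2L/\alpha\rceil$, which we may take to be at most $n_0$. By the matrix Chernoff bound, the empirical covariance of $n$ uniform arms on a given set of at most $2s$ coordinates has an eigenvalue below $\alpha/2$ with probability at most $2se^{-n\alpha/(16s)}$. For $n\ge n_*$, a union bound shows that with high probability this happens for no such set.

**Insurance.** Let $\tilde\theta_k$ be the $s$-sparse least squares estimate, with design matrix $X$. Its optimality bounds $\|X(\tilde\theta_k-\theta_k)\|$ by twice the largest projection of the noise onto $2s$ columns, which is $O(\sqrt{sL})$ with high probability. Hence $\|\tilde\theta_k-\theta_k\|_1=O(s\sqrt{L/(\alpha n_0)})\le B/T$.

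**Screening.** Draw the groups of $L_0$ runs of Test$(n)$. In a group $\mathcal G$ of nominal length $n'$, each member plays $\max\{n',n_*\}$ uniform arms. For $|U|=s$, let $\mathrm{RSS}(U)$ be the total residual sum of squares when each member regresses its own data on $U$.

Let $P_U$ be the corresponding block-diagonal projection, which has rank $s|\mathcal G|$. Let $r_U$ be the vector of mean rewards minus its projection. Then
$$\mathrm{RSS}(U)-\mathrm{RSS}(S)=\|r_U\|^2+2\langle r_U,\xi\rangle+\|P_S\xi\|^2-\|P_U\xi\|^2.$$
By Gaussian and $\chi^2$ tail bounds and a union bound over $U$, with high probability this is at least $\frac12\|r_U\|^2-C_1sL\sqrt{|\mathcal G|}$ for all $U$.

Choose any $W$ of size $s$ whose RSS is within $C_1sL\sqrt{|\mathcal G|}$ of the minimum in every group. One exists, because $S$ qualifies. Every group then satisfies
$$\frac{\alpha n'}2\sum_{k\in\mathcal G}\|\theta_{k,W^c}\|_2^2\le\|r_W\|^2\le4C_1sL\sqrt{|\mathcal G|}.$$
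So $j\in W$ whenever some group has $\sum_{k\in\mathcal G}\theta_{kj}^2>36v'\sqrt{|\mathcal G|}/n'$, where $v'=CsL/\alpha$.

The detection argument in Lemma 3.1(b) uses only this property and $\theta_{kj}^2\le v'$. With high probability, every coordinate outside $W$ therefore has energy $O(sL\eta_n^2)$, and
$$\frac1m\sum_k\|\theta_{k,W^c}\|_1=\widetilde O(s^{3/2}\eta_n).$$

**Estimation.** Begin epoch $t$ with $t$ rounds of default play, and use their contexts to form empirical means $\hat g_j(\pi)$. Since $\log|\Pi_k|=O(sL)$, Hoeffding's inequality gives, with high probability,
$$f_k=\sum_{j\in W}\theta_{kj}\hat g_j+h_k',\qquad\|h_k'\|_\infty\le\|\theta_{k,W^c}\|_1+O(\sqrt{sL/t}).$$

Run steps 2 and 3 of Estimate with the features $\hat g_j$, a single determinant-maximizing design $V$, and no projection. As in A.3, $\max_zz^\top V^{-1}z\le s$. The argument of A.4 then gives error at most $\kappa_\ell+\beta_k$, with $\beta_k=(1+\sqrt s)\|h_k'\|_\infty$. The average of $\beta_k$ is $\widetilde O(s^2\eta_n+s/\sqrt t)$.

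**Regret.** The accounting in B.1 now gives (5) with its last term multiplied by $s$. Padding the probes to length $n_*$ adds $\widetilde O(s^2/\alpha)$ rounds per agent. Since $s^2/\alpha\le B_0/\gamma^2\le B$, these rounds are absorbed by both bounds. The team regret is $\widetilde O(s\Psi(B))$ and the burden is $\widetilde O(B)$. ∎
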